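# A Note on the Limits of Path Coupling for Sampling Independent Sets

Claude

*Autonomous unpublished manuscript*

MR Subject Classifications: 68W20, 60J10

**Abstract**

The Glauber dynamics for independent sets on graphs of maximum degree $\Delta$ mixes rapidly whenever the fugacity $\lambda$ is below the tree uniqueness threshold $\lambda_c(\Delta)\sim e/\Delta$. The early proofs, for smaller $\lambda$, used one-step path coupling with configuration-dependent weights on single-site disagreements. We show that this method cannot reach $\lambda_c$. For every large $\Delta$ there is a $\Delta$-regular graph of girth five on which, for $(1-\kappa/\Delta)\lambda_c\le\lambda\le\lambda_c$, every choice of weights leaves a disagreement that expands under every coupling. Here $\kappa>0$ is an absolute constant. We also show that the method does reach $(e-\varepsilon)/\Delta$ when $\Delta$ is large and any two vertices have at most $\eta(\varepsilon)\Delta$ common neighbors.

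## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$. The hard-core measure $\mu$ with fugacity $\lambda>0$ gives each independent set $\sigma$ probability proportional to $\lambda^{|\sigma|}$. The usual way to sample from $\mu$ is the Glauber dynamics, which updates one random vertex at a time.

Luby and Vigoda [15] proved $O(n\log n)$ mixing for $\lambda<2/(\Delta-2)$ on triangle-free graphs. They used path coupling [3] with a metric in which the cost of a disagreement depends on the configuration around it. Vigoda [20] handled triangles by letting paths pass through sets that are not independent. The true threshold is now known to be
$$\lambda_c=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}=\frac e\Delta\Big(1+\frac5{2\Delta}+O(\Delta^{-2})\Big).$$
Below it, correlations decay on every graph [21], and the mixing time is $O(n\log n)$ for fixed $\Delta$ [1, 7]. Above it, mixing can be exponentially slow [17].

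These proofs of rapid mixing use spectral independence, a property that contraction in a metric comparable to Hamming distance implies [2, 14]. Coupling itself has approached $\lambda_c$ on restricted classes of graphs. After work of Hayes and Vigoda [12], Efthymiou, Hayes, Štefankovič, Vigoda and Yin [10] reached $(1-\varepsilon)\lambda_c$ for large $\Delta$ and girth at least seven, by a multi-step path coupling. Monotone coupling reaches $\lambda_c$ on bipartite graphs [16]. One might therefore expect that the argument of [15, 20], with the right metric, works on every graph for every $\lambda<\lambda_c$. We show that no such metric exists.

As in [20], the chain $P$ runs on all subsets of $V$. A step picks a vertex $v$ uniformly at random and does one of the following.

- With probability $1/(1+\lambda)$, it deletes $v$.
- Otherwise it adds $v$, provided no neighbor of $v$ is present.

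A *pair* is $p=(\sigma,v)$ with $v\notin\sigma$. It stands for the two configurations $\sigma$ and $\sigma+v$. Any positive weights $\Phi(p)$ define a shortest-path metric $\operatorname{dist}_\Phi$ on configurations, which we call a *single-site metric*. The weights may depend arbitrarily on $G$, $\lambda$ and the whole configuration. The metric *contracts at rate* $\gamma\ge0$ if every pair has a coupling $(X,X')$ of one step from $\sigma+v$ and $\sigma$ with
$$E\operatorname{dist}_\Phi(X,X')\le(1-\gamma)\Phi(p).$$

**Theorem 1** *There is an absolute constant $\kappa>0$ such that, for every sufficiently large $\Delta$, some $\Delta$-regular graph of girth five has the following property. If $(1-\kappa/\Delta)\lambda_c\le\lambda\le\lambda_c$, then no single-site metric contracts, even at rate $0$. The same holds if the state space is restricted to independent sets.*

Thus the tree, which is the worst case for correlation decay, is not the worst case for path coupling. Since $\lambda_c(\Delta+1)\approx(1-1/\Delta)\lambda_c(\Delta)$, the method loses a constant fraction of the gap between consecutive thresholds. Our constant is tiny ($\kappa=10^{-10}$), and we have not optimized it. For graphs of girth five, the next theorem shows that there is no loss at first order.

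**Theorem 2** *For every $\varepsilon>0$ there are $\eta,\gamma>0$ with the following property. Suppose that $\Delta\ge1/\eta$, that any two vertices of $G$ have at most $\eta\Delta$ common neighbors, and that $\lambda\le(e-\varepsilon)/\Delta$. Then a single-site metric with weights in $[\gamma,1/\gamma]$ contracts at rate $\gamma/n$.*

Barriers to coupling arguments were previously proved for perfect matchings by Kumar and Ramesh [13], and for colorings under the Hamming metric by Chen, Delcourt, Moitra, Perarnau and Postle [4]. Theorem 1 applies inside the uniqueness region and allows arbitrary weights. It does not rule out couplings that use several steps or other sets of pairs.

## 2 Background

Write $\Gamma(v)$ for the set of neighbors of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$. Let $\sigma_x$ indicate that $x\in\sigma$, and let $\sigma^x$ be $\sigma$ with $x$ flipped. Put
$$k_u=|\sigma\cap\Gamma(u)|,\qquad f_u=1[\sigma\cap\Gamma[u]=\emptyset],\qquad y_u=\lambda\sum_{w\sim u}f_w .$$
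A vertex $u$ is *free* if $f_u=1$.

We mostly work in continuous time, with generator $L=N(P-I)$, where $N=n(1+\lambda)$. Each vertex has a deletion clock of rate $1$ and an addition clock of rate $\lambda$. Thus $x$ flips at rate $r_x=\sigma_x+\lambda f_x$.

Consider a pair $p=(\sigma,v)$ under the identity coupling. Call $x$ *common* if $x\in\sigma$ or $x\notin\Gamma[v]$. A flip at such an $x$ occurs in both copies. Adding a free neighbor $w$ of $v$ produces the configurations $\sigma+v$ and $\sigma+w$, which are joined by two paths of length two.

- The *first route* consists of the pairs $(\sigma,v)$ and $(\sigma,w)$.
- The *second route*, which is the device of [20], consists of $(\sigma+w,v)$ and $(\sigma+v,w)$.

Using the first route, the expected distance after one step is at most $\Phi(p)+M\Phi(p)/N$, where
$$M\Phi(p)=\sum_{x\text{ common}}r_x\big(\Phi(\sigma^x,v)-\Phi(p)\big)-(1+\lambda f_v)\Phi(p)+\lambda\sum_{w\sim v}f_w\Phi(\sigma,w).$$

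Let $\nabla_xg(\sigma)=g(\sigma+x)-g(\sigma)$. The Dirichlet form is $\mathcal E(g,h)=\lambda\sum_xE_\mu[f_x\nabla_xg\nabla_xh]$. We use two known results.

**Theorem 3 ([5], Theorem 1.14 and Example 1.12)** *Suppose all adjacency eigenvalues of a graph are at least $-\Lambda$, and its vertex fugacities satisfy $\lambda_x\Lambda\le\beta<1$. Then the hard-core measure satisfies $\operatorname{Cov}(\sigma)\preceq(1-\beta)^{-1}\operatorname{diag}(E\sigma_x)$.*

**Theorem 4 ([18], Theorem 1, with [9])** *Suppose a finite reversible chain satisfies $\operatorname{Ent}g\le\tau\,\mathcal E(g,\log g)$ for all $g>0$. Then $\operatorname{Var}g\le2\tau\,\mathcal E(g,g)$. Let $p_*\le1/2$ bound from below the ratio of any nonzero rate to the largest total rate. From any start, the density with respect to $\mu$ has $L^2(\mu)$ norm at most $2$ after time $O\big(\tau\log(1/p_*)(1+\log\log(1/\mu_{\min}))\big)$.*

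## 3 Analysis

We first describe the idea informally. A single-site metric charges separately for each disagreement, so it sees disagreements as a branching process. On the tree this process is critical at $\lambda_c$. Around an odd cycle, two descendants of one disagreement can meet and cancel. The second route lets the metric see this cancellation for a triangle, but neither route does so for a five-cycle.

We construct a graph with many five-cycles, and trial weights $\phi$ for which $M\phi$ is positive on average. We then show that no choice of metric, coupling or routes can bias this average.

Until Section 3.7, $d=\Delta$ is large and $c=\lambda d=e(1+\alpha/d)$. The hypothesis of Theorem 1 gives $5/2-\kappa-o(1)\le\alpha\le3$. The letter $C$ and all implied constants are absolute. We set $K=d^\epsilon$, where $\epsilon\le1/100$ is a positive constant fixed in Lemma 11.

### 3.1 The graph

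Let $A$ be the adjacency matrix, and put $Q=A/d$ and $B=Q^2-I/d$. In a graph of girth five, $B_{uv}=d^{-2}$ when $u,v$ are at distance two, and $B_{uv}=0$ otherwise.

**Lemma 5** *There is a $d$-regular graph of girth five with $d^{30}\le n\le2d^{30}$ such that:*

*(a) $Q$ has norm at most $1/100$ on vectors of sum zero;*

*(b) some regular spanning subgraph of degree at least $0.99d$ has a random walk matrix $R$ with norm at most $d^{-2/5}$ on such vectors;*

*(c) $\ell:=\frac{d^2}n\operatorname{tr}\big(B^2Q(I+Q)^{-1}\big)\ge10^{-9}$.*

**Proof:** We start from a subgraph of the polarity graph [11]. Let $m=\lfloor d/400\rfloor$, and choose a prime $q\in[5m,10m]$. Take disjoint $m$-sets $X_i\subset\mathbb F_q$ for $i\in\mathbb Z_5$. A *block* has vertex set $(\bigcup X_i)\times\mathbb F_q$. Join $(x,y)$ to $(x',y')$ when $x,x'$ lie in consecutive sets and $y+y'=xx'$.

The block is $2m$-regular and triangle-free. It has no four-cycle, since a common neighbor $(x,y)$ of $(x_1,y_1)$ and $(x_2,y_2)$ satisfies $y_1-y_2=x(x_1-x_2)$. As $q$ is odd, each of the $10m^5$ closed five-walks on the first coordinates lifts to exactly one closed walk.

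Let $A_1$ be a disjoint union of blocks on an even number $n$ of vertices in the stated range. Then
$$\operatorname{tr}A_1^5\ge m^3n/5,\qquad\operatorname{tr}A_1^6\le(2m)^2\operatorname{tr}A_1^4\le32m^4n .$$

Add $d-2m$ independent uniform perfect matchings. Call their edges *light*, and call their adjacency matrix $A_2$. By the matrix Hoeffding inequality [19], with high probability $A_2$ has norm $O(\sqrt{d\log d})$ on vectors of sum zero.

We now remove the *short* cycles, those of length at most four, including double edges. Expose the edges at all vertices within distance two of a given vertex. Each of the $O(d^3)$ light edges exposed enters an already visited block with probability $O(d^5/n)$. So, with high probability, this happens for at most $d^9$ starting vertices, and it happens twice for none. Then at most $d^9$ vertices lie on short cycles, and each vertex meets at most two light edges of short cycles.

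While a light edge $xy$ lies on a short cycle, choose a light edge $x'y'$ at distance at least five from it, whose ends are unused and on no short cycle. Replace the two edges by $xx'$ and $yy'$. This creates no short cycle. The total change in $A_2$ has norm at most $4$, so (a) and (b) hold.

For (c), note that $x/(1+x)\ge x-\frac{100}{99}x^2$ on the spectrum of $Q$. As there are no triangles, $\operatorname{tr}B^2Q=\operatorname{tr}Q^5\ge d^{-5}\operatorname{tr}A_1^5$. Also $\operatorname{tr}B^2Q^2\le\operatorname{tr}Q^6$. Since $\operatorname{tr}A_2^6=o(d^4n)$, the triangle inequality for the Schatten $6$-norm gives $\operatorname{tr}A^6\le32m^4n+o(d^4n)$. Hence $\ell\ge400^{-3}/5-33\cdot400^{-4}-o(1)>10^{-9}$. ∎

Fix this graph, and let $J$ be the all-ones matrix. By (a), $\|Q^j-J/n\|_{\infty\to\infty}\le\min(2,\sqrt n\,100^{-j})$. Summing over $j$ with alternating signs gives
$$\|(I+Q)^{-1}\|_{\infty\to\infty}=O(\log d).\tag1$$

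### 3.2 Concentration

The next proof follows the localization method of [6, 5].

**Lemma 6** *For all $g>0$, $\operatorname{Ent}_\mu g\le e^5\mathcal E(g,\log g)$.*

**Proof:** Let $0<s\le1$ and $\beta=1+5s$. Let $\mu'$ be the hard-core measure with fugacity $s\lambda$ on an induced subgraph, and let $a_x$ be its marginals. We claim that, for positive $z_x$,
$$\log E_{\mu'}\prod_xz_x^{\sigma_x}\le\frac1\beta\sum_xa_x(z_x^\beta-1).\tag2$$
When all $z_x\le2$, Theorem 3 and Lemma 5(a) show that the left side is concave in the variables $z_x^\beta$. The right side is its tangent at $1$. When $z_x\ge2$, the derivative of the left side in $z_x$ is at most $s\lambda$. That of the right side is at least $s\lambda(1+s\lambda)^{-d-1}2^{5s}\ge s\lambda$. This proves (2).

Take $z_x^\beta=b_x/a_x$ in the variational formula for entropy. It follows that any measure with marginals $b_x$ has relative entropy at least $\beta^{-1}\sum_x(b_x\log(b_x/a_x)-b_x+a_x)$ with respect to $\mu'$.

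Now sample $\sigma$ from $\mu$, and reveal each of its vertices at an independent uniform time in $[0,1]$. At time $1-s$, the unrevealed part has a law $\mu'$ as above. Let $h(s)$ be the expected conditional entropy of $g$ at that time. Vertex $x$ is revealed at rate $a_x/s$. This multiplies the conditional mean of $g$ by $b_x/a_x$, where $b_x$ is the marginal of $\mu'$ tilted by $g$. The entropy bound therefore gives $h'(s)\le(1+5s)h(s)/s$.

Hence $h(1)\le e^5\lim_{s\to0}h(s)/s$. The limit equals
$$\lambda\sum_xE\Big[f_x\Big(g(\sigma+x)\log\frac{g(\sigma+x)}{g(\sigma)}-\nabla_xg\Big)\Big]\le\mathcal E(g,\log g).\qquad∎$$

In particular, Theorem 4 gives the Poincaré inequality with an absolute constant. It has the following standard consequence.

**Lemma 7** *Let $|H|\le d^2$, $s\ge d^{-20}$ and $\mu(\mathcal B)\le n^{-3}$. Suppose that, outside $\mathcal B$, $f_x|\nabla_xH|\le s$ for all $x$, and $\lambda\sum_xf_x(\nabla_xH)^2\le s^2$. Then*
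$$\mu(|H-EH|>ts)\le Ce^{-t/C}+Cn\mu(\mathcal B).$$

**Proof:** The variance of $H$ is $O(s^2)$, so its mean is within $O(s)$ of a median. For $a$ at least this median, apply the Poincaré inequality to $\min(1,(H-a)_+/(js))$, with $j$ a large constant. This gives
$$\mu(H\ge a+js)\le\tfrac12\mu(H>a-s)+Cn\mu(\mathcal B).$$
Iterate, and do the same for $-H$. ∎

### 3.3 The trial weights

For a function $g$ on the nonnegative integers, put
$$g'(k)=g(k+1)-g(k),\qquad\bar g(y)=Eg(\mathrm{Poisson}(y)),\qquad[g]_u=\frac1d\sum_{w\sim u}g(k_w-\sigma_u).$$
Write $\bar g$ for $\bar g(1)$. The derivative of $\bar g(y)$ is $\overline{g'}(y)$. Let $1_0$ be the indicator of $0$, and define
$$\psi(k)=\int_0^1t^ke^{1-t}\,dt,\qquad\Theta(k)=k\psi(k-1),\qquad\theta(k)=\frac1{k+1}\sum_{j=0}^k\Theta(j),$$
with $\Theta(0)=0$. Then $\bar\psi=1$ and $\overline{\psi'}=-1/2$. Integration by parts and the definitions give
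$$\Theta=\psi+1-e1_0,\qquad\Theta'(k)=\psi(k)+k\psi'(k-1),\qquad\Theta(k)=\theta(k)+k\theta'(k-1).\tag3$$
In particular $\psi$, $\theta$, $k\psi'(k-1)$ and $k\theta'(k-1)$ are bounded.

Put $Y_u=c[1_0]_u$ and $\varphi_u=[\psi]_u$. For $u\notin\sigma$ we have $y_u=Y_u-O(\lambda k_u)$. The trial weights are
$$\phi(\sigma,v)=\varphi_v+\frac{\chi(\sigma,v)}d,\qquad\chi(\sigma,v)=\theta(k_v)-\sum_{w\in\sigma\cap\Gamma(v)}\theta'(k_w).$$
The main term refines the metric of [15, 20]: a neighbor blocked $k$ times contributes $\psi(k)/d$. The correction $\chi$ vanishes when $v$ is free.

Adding a neighbor $w$ of $v$ changes $\phi(\sigma,v)$ by $(\theta'(k_v)-\theta'(k_w))/d$. This is antisymmetric in $v$ and $w$, so *the two routes have equal $\phi$-length*. The bounds after (3) also give, for every pair,
$$|\phi(\sigma,v)|+\sum_{x\ne v}r_x|\phi(\sigma^x,v)-\phi(\sigma,v)|=O(1).\tag4$$

Since there are no triangles, (3) gives
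$$M\varphi=\frac1d\sum_{w\sim v}\big((y_w-\lambda f_v)\psi'(k_w)-\Theta'(k_w)\big)-\lambda f_v\varphi_v+\lambda\sum_{w\sim v}f_w\varphi_w,$$
$$M\chi=-\Theta(k_v)+\sum_{w\in\sigma\cap\Gamma(v)}\Theta'(k_w).$$
If $w\in\sigma\cap\Gamma(v)$, then $y_w=f_v=0$, and the terms for $w$ cancel in $M\varphi+M\chi/d$. Therefore
$$\begin{aligned}M\phi={}&\frac1d\sum_{w\sim v,\ w\notin\sigma}(y_w-\lambda f_v-1)\psi'(k_w)+\lambda\sum_{w\sim v}f_w(\varphi_w-1)\\&+\Big(1-\frac ec\Big)y_v-\lambda f_v\varphi_v-\frac{\Theta(k_v)}d .\end{aligned}\tag5$$

For $z\ne v$, let $n_{vz}$ be the number of paths $v,w,x,z$ with distinct vertices. Distinct paths have distinct $w$'s and distinct $x$'s. Thus $n_{vz}\le d$, and also $\sum_zn_{vz}\le d^3$. Define
$$U_{vz}=\sum_{v,w,x,z}\big(f_w\psi'(k_x)-f_x\psi'(k_w)\big),$$
where the sum runs over these paths and is evaluated at $\sigma\setminus\{v,z\}$. By the girth condition, one flip changes $U_{vz}$ by $O(1)$, and changes $Y_u$ and $\varphi_u$ by $O(1/d)$.

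**Lemma 8** *Let $\delta\ge1/d$. Suppose $y_u$ and $\varphi_u$ are within $\delta$ of $1$ for all $u\notin\sigma$. For distinct $v,z\notin\sigma$,*
$$M\phi(\sigma+z,v)-M\phi(\sigma,v)=\frac\lambda dU_{vz}+O(\delta/d),$$
*and the error term vanishes if $z$ is at distance more than two from $v$.*

**Proof:** Each path $v,w,x,z$ changes $y_w$ by $-\lambda f_x$ and $\varphi_w$ by $\psi'(k_x)/d$. In (5), these changes sum to $\lambda U_{vz}/d$. At distance more than two there are no other changes.

Suppose $z$ is at distance two, through $w$. The terms for $w$ are $O(\delta/d)$ both before and after the flip, and the second line of (5) changes by $O(d^{-2})$.

Suppose $z\sim v$. The terms for $w=z$ are $O(\delta/d)$ and disappear. For the other $w$, the quantity $y_w-\lambda f_v$ is unchanged, while $\varphi_w$ increases by $\psi'(k_v)/d$. This contributes $\psi'(k_v)/d+O(\delta/d)$. By (3), the last two terms of (5) equal $-(\psi(k_v)+1)/d+O(\delta/d)$, both before and after $k_v$ increases. Their change cancels this contribution. ∎

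### 3.4 The trial weights in equilibrium

In this section expectations are with respect to $\mu$. For bounded $g$, the function $[g]_u$ depends only on the vertices at distance two from $u$. Lemma 7 applies to it with $s=O(d^{-1/2})$. Thus its centered $L^j$ norms are $O(d^{-1/2})$ for each fixed $j$.

Let $\mathcal F_u$ denote the configuration outside $\Gamma[u]$. We condition on it, as in the occupancy method [8]. There are $Y_u/\lambda$ neighbors of $u$ that $\mathcal F_u$ does not block. Given that $u$ is absent, they are present independently with probability $\lambda/(1+\lambda)$. Hence
$$F_u:=E[f_u\mid\mathcal F_u]=\frac1{\lambda+(1+\lambda)^{Y_u/\lambda}},\qquad E[k_u\mid\mathcal F_u]=\frac{(1-\lambda F_u)Y_u}{1+\lambda}.\tag6$$
Moreover, for any fixed $g$ of at most linear growth,
$$E[g(k_u)\mid\mathcal F_u]=\bar g(Y_u)+O(1/d).\tag7$$

Put $\xi_u=EY_u-1$ and $h(x)=e^{-x}-1$. Applying (7) to $1_0$ gives $\xi=Qh(\xi)+O(1/d)$, coordinatewise. As $h$ is decreasing, $x=\max\xi$ satisfies $x-h(h(x))\le O(1/d)$, and $x=\min\xi$ satisfies $x-h(h(x))\ge-O(1/d)$. The function $x-h(h(x))$ vanishes at $0$, and its derivative is $1-e^{-x-h(x)}\asymp x^2$ on bounded sets. Thus $\|\xi\|_\infty=O(d^{-1/3})$.

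Now $(I+Q)\xi=O(1/d+\|\xi\|_\infty^2)$. By (1), $\|\xi\|_\infty=O(d^{-1}\log d)$. By (7), for bounded $g$,
$$E[g]_u=\bar g+O(d^{-1}\log d).\tag8$$
If $w\sim x$, then $k_x-\sigma_w$ is determined by $\mathcal F_w$. So $(k_w,k_x)$ is within total variation distance $O(d^{-1/2})$ of two independent Poisson(1) variables.

Call an independent set *typical* if the following hold for all vertices $u,v,z$.

- **(T1)** $k_u\le K$, and $Y_u,\varphi_u$ are within $Kd^{-1/2}$ of $1$.
- **(T2)** $|U_{vz}|\le K\sqrt{n_{vz}}$.
- **(T3)** $|M\phi(\sigma-v,v)|\le K^3/d$.

Lemma 8 has the following consequence, which also applies to sets that are not independent:
$$\text{within Hamming distance }\sqrt d\text{ of a typical set, a flip changes }M\phi\text{ by }O(Kd^{-3/2}).\tag9$$

**Lemma 9** *A sample from $\mu$ is typical with probability at least $1-e^{-K/C}$.*

**Proof:** For (T1), use (8), Lemma 7, and the bound $\mu(k_u\ge j)\le3^j/j!$.

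Each summand of $U_{vz}$ has mean $O(d^{-1/2})$, by symmetry of the Poisson approximation. So $EU_{vz}=O(\sqrt{n_{vz}})$. The sum depends on $O(dn_{vz})$ vertices, and Lemma 7 with $s=O(\sqrt{n_{vz}})$ gives (T2).

By (7) and (8), both $E[(Y_w-1)\psi'(k_w)]$ and $E[f_w(\varphi_w-1)]$ are $O(d^{-1}\log d)$. Thus (5) has mean $O(d^{-1}\log d)$. On (T1) and (T2), Lemma 8 bounds the gradients of $M\phi(\sigma-v,v)$ by $O(Kd^{-3/2})$. It bounds $\lambda$ times the sum of their squares by
$$O(\lambda)\Big(d^2\cdot K^2d^{-3}+K^2d^{-4}\sum_zn_{vz}\Big)=O(K^2/d^2).$$
Lemma 7 with $s=O(K/d)$ gives (T3). Finally, take a union bound. ∎

Let $\nu$ be the distribution on pairs with $\nu(\sigma,v)\propto\mu(\sigma)f_v(\sigma)$. The next lemma is where the five-cycles enter.

**Lemma 10** $\displaystyle d\cdot\nu(M\phi)=\frac12\Big(\alpha-\frac52\Big)+\frac\ell4+o(1).$

**Proof:** We first show that, for bounded $g$ and $h$,
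$$\frac dn\sum_v\operatorname{Cov}([g]_v,[h]_v)=\overline{gh}-\bar g\,\bar h-\ell\,\overline{g'}\,\overline{h'}+o(1).\tag{10}$$
Fix $v$, and put $H=[h]_v-E[h]_v$. Let $g_0(k)=g(k)-\bar g-\overline{g'}(k-1)$, so that $\overline{g_0}=\overline{g_0'}=0$. We claim that, for every vertex $x$,
$$E[g_0(k_x)H]=d^{-1}1[x\sim v]\,\overline{g_0h}+O(d^{-3/2}).\tag{11}$$

Let $H^x$ be $H$ evaluated at $\sigma\setminus\Gamma[x]$. Since $\overline{g_0}(Y_x)=O((Y_x-1)^2)$, equation (7) gives $E[g_0(k_x)H^x]=O(d^{-3/2})$. If $x\sim v$, then $H-H^x=(h(k_x-\sigma_v)-h(0))/d$, which gives the main term of (11).

Suppose $x\not\sim v$. Distinct neighbors of $x$ affect distinct terms of $H$. So, on the event $x\notin\sigma$, we have $H-H^x=\sum_{z\sim x}\beta_z\sigma_z$, with $\mathcal F_x$-measurable coefficients $\beta_z=O(1/d)$. Also $E[g_0(k_x)\sigma_z\mid\mathcal F_x]=O(\lambda)(|Y_x-1|+1/d)$. The event $x\in\sigma$ contributes $O(d^{-2})$. This proves (11).

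Let $b_x=E[\sigma_xH]$. Detailed balance gives
$$b_x=\lambda E[f_xH]+\lambda E[f_x\nabla_xH].$$
In particular $b_x=O(d^{-3/2})$. By the Poisson approximation, the last term equals $\overline{h'}B_{xv}+O(d^{-5/2})$. For the other term, write $f_x=1_0(k_x)-\sigma_x$. Apply (11) to $g=e1_0$, for which $\overline{g'}=-1$, and note that $E[k_xH]=d(Qb)_x$. We obtain, for a constant $\beta=O(1)$,
$$((I+Q)b)_x=\overline{h'}B_{xv}+\frac\beta dQ_{xv}+O(d^{-5/2}).$$

For the identity function $k$, we have $[k]_v=d(B\sigma)_v$. The $v$th columns of $B$ and $Q$ have Euclidean norms at most $d^{-1}$ and $d^{-1/2}$. Together with (1), this gives
$$E\big[[k]_vH\big]=d\,\overline{h'}\,\big(B^2(I+Q)^{-1}\big)_{vv}+o(1/d).$$
By the definition of $\ell$, the average of $d^2(B^2(I+Q)^{-1})_{vv}$ over $v$ is $1-\ell+o(1)$. Also, (11) gives $E[[g_0]_vH]=\overline{g_0h}/d+o(1/d)$. Since $\overline{g_0h}=\overline{gh}-\bar g\bar h-\overline{g'}\,\overline{h'}$, equation (10) follows.

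From now on, $E$ includes an average over $v$. Put
$$a_1=dE(Y_v-1),\qquad a_2=dE(Y_v-1)^2,\qquad a_3=dE[(Y_v-1)(\varphi_v-1)].$$
As $\psi(0)=e-1$, equations (8) and (10) give
$$a_2=e-1-\ell+o(1),\qquad a_3=e-2-\ell/2+o(1).$$
Expanding (6), we find
$$eEF_v=1+\frac{-a_1+a_2/2+e/2-1+o(1)}d,\qquad Ek_v=1+\frac{a_1-e-1+o(1)}d .$$
The graph is regular, so $Ek_v=dE\sigma_v=cEF_v$. Hence $2a_1=\alpha+a_2/2+3e/2+o(1)$.

The operator $M$ is self-adjoint with respect to $\nu$. On the support of $\nu$ we have $M1=Y_v-1-\lambda$ and $\phi=\varphi_v$. Therefore
$$d\cdot\nu(M\phi)=\frac{dE[F_v\varphi_v(Y_v-1-\lambda)]}{EF_v}=a_1-e-a_2+a_3+o(1).$$
Substituting the values of $a_1,a_2,a_3$ proves the lemma. ∎

### 3.5 Following one disagreement

Call a continuous-time Markov chain on pairs a *tracking chain* if it satisfies the following two conditions, with absolute constants.

- Transitions that keep $v$ flip one vertex $x$, at rates $\tilde r_x$ with $\sum_x|\tilde r_x-r_x|=O(1)$.
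- All other transitions move $v$ to a free neighbor and flip at most one vertex. Each free neighbor is chosen at rate $\lambda(1+O(d^{-1/4}))$.

Let $W(\sigma,v)$ be $M\phi(\sigma-v,v)$ truncated to the interval $[-K^3/d,K^3/d]$. Let $t_0=\frac1{100}\log d$.

**Lemma 11** *There is a set $\mathcal G$ of typical sets, with $\mu(\mathcal G)\ge1-e^{-K/C}$, having the following property. Any tracking chain whose initial configuration is within Hamming distance $K$ of $\mathcal G$ satisfies*
$$EW(\sigma_{t_0},v_{t_0})=\nu(M\phi)+o(1/d).$$

**Proof:** We compare with a reference process $(\tau_t,u_t)$. Here $\tau_t$ is the Glauber dynamics on independent sets. The walker $u_t$ jumps at rate $\lambda$ to each neighbor that is free in $\tau_t-u_t$.

Call $\tau$ *stable* if the dynamics from $\tau$ stays typical up to time $t_0$ with probability at least $1-1/d$. By Lemma 9 and stationarity, the unstable sets have measure at most $e^{-K/C}$. Let $Z(\tau)$ be the expectation of $W(\tau_{t_0},u_{t_0})$ when $\tau_0=\tau$ and $u_0$ is uniform.

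*Step 1: coupling with the reference process.* Let $\tau_0$ be stable and within distance $K$ of $\sigma_0$, and let $u_0=v_0$. Match flips, and match jumps of the walkers, at the largest possible rates.

Let $D$ be the set of vertices at which the configurations have ever differed. It grows at rate at most $C+3|D|$. So $E|D|\le CKe^{3t_0}\le d^{1/20}$ at time $t_0$. By the girth condition, the walkers separate at rate $O(d^{-1/4}+|D|/d)$.

Outside an event of probability $O(d^{-1/20})$, the walkers stay together, $\tau_t$ stays typical, and $|D|\le d^{1/10}$. By (9) and the bound $|W|\le K^3/d$, the two expectations of $W$ differ by $o(1/d)$.

*Step 2: the walker forgets its starting point.* Condition on a path $\tau_t$ that stays typical. Put $R_t(u,w)=R(u,w)f_w(\tau_t-u)$. By (T1), each row sum of $R_t$ is at least $1/3$, and at least $n/3$ vertices are free. Over a unit time interval, the kernel of the walker dominates
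$$e^{-3}\int_{t_1<\dots<t_{80}}R_{t_1}\cdots R_{t_{80}}\,dt_1\cdots dt_{80}.$$

Let $\zeta$ be a row of the product of the first $79$ factors. Its mass is at least $3^{-79}$. Its entries are at most $2/n$, because $R^{79}\le2/n$ entrywise by Lemma 5(b). The same lemma shows that $\zeta R$ is within $o(1)$ of a constant vector in $\ell_1$. Thus $\zeta R_{t_{80}}$ dominates the vector $(3^{-79}f_w(\tau_{t_{80}})/n)_w$, up to an error $o(1)$ in $\ell_1$.

This vector does not depend on the row. So the laws from any two starting points overlap by an absolute constant in each unit of time. At time $t_0$ their total variation distance is at most $d^{-\beta}$, for an absolute constant $\beta>0$. Fix $\epsilon=\min(\beta/4,1/100)$. Steps 1 and 2 now give
$$EW(\sigma_{t_0},v_{t_0})=Z(\tau_0)+o(1/d).$$

*Step 3: $Z$ is nearly constant.* Run the dynamics from $\tau$ and $\tau+z$ with the same clocks. The set $D$ of vertices at which they ever differ has expected size at most $e^{3t_0}$. Given the clocks, a walker with uniform start visits any specified vertex with probability at most $e^{3t_0}/n$.

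Unless the walker comes within distance three of $D$, the two walks and the two values of $W$ can be taken equal. Hence $|\nabla_zZ|\le d^4/n$. By Lemma 7, $|Z-\mu(Z)|\le d^{-10}$ outside a set of measure $e^{-K/C}$. Let $\mathcal G$ consist of the stable sets satisfying this inequality.

*Step 4: the value of the constant.* The off-diagonal entries of $M$ are the rates of a tracking chain with stationary distribution $\nu$. The configuration marginal of $\nu$ is at most $C\mu$. Applying the previous steps to this chain gives $\mu(Z)=\nu(W)+o(1/d)$. By (T3), $\nu(W)=\nu(M\phi)+o(1/d)$. ∎

The next lemma shows that a few arbitrary flips cannot keep the dynamics away from $\mathcal G$.

**Lemma 12** *Let $T=\log^3d$. Suppose $\sigma_t$ starts at any subset, obeys the Glauber clocks, and also undergoes extra flips, which may be chosen adaptively. The probability that there are at most $\sqrt K$ extra flips in $[0,2T]$ and that $\sigma_{2T}$ is at distance more than $K$ from $\mathcal G$ is at most $d^{-3}$.*

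**Proof:** Mark a vertex from the time an extra flip inserts it until it is next removed. Let $\tau_t$ be the set of unmarked vertices of $\sigma_t$. Then $\tau_t$ follows the Glauber rule for an edited sequence of clock rings. The edits drop each addition ring in $\Gamma[x]$ while $x$ is marked. They also insert a deletion whenever an extra flip removes an unmarked vertex.

Except with probability $d^{-4}$, the following three statements hold.

- Every vertex has a deletion ring before time $T$, so $\tau_T$ is independent.
- Every $\Gamma[x]$ has at most $\log^4d$ addition rings in $[0,2T]$.
- There are at most $2NT$ rings in $[T,2T]$.

With at most $\sqrt K$ extra flips, there are then at most $j=\sqrt K\log^5d$ edits, and $|\sigma_{2T}\oplus\tau_{2T}|\le\sqrt K$.

Condition on the past at time $T$. Let $\mathcal W$ be the set of ring sequences on $[T,2T]$ that take $\tau_T$ to a set outside $\mathcal G$. By Lemma 6, Theorem 4 and the Cauchy–Schwarz inequality, $\Pr(\mathcal W)\le2\mu(\mathcal G^c)^{1/2}$.

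A sequence with $i$ rings, of which $i'$ are additions, has probability $e^{-NT}T^i\lambda^{i'}/i!$. For sequences of length at most $3NT$, one edit changes this by a factor of at most $d^C$, and there are at most $d^C$ possible edits. So the actual sequence is within $j$ edits of $\mathcal W$ with probability at most $d^{O(j)}e^{-K/C}\le d^{-4}$. ∎

### 3.6 Proof of Theorem 1

Take $\kappa=10^{-10}$. By Lemmas 5 and 10,
$$\nu(M\phi)\ge10^{-10}/d.\tag{12}$$
Suppose that some weights $\Phi$ contract at rate $0$.

*Smoothing the weights.* For pairs $p=(\sigma,v)$ and $p'=(\sigma',v')$, put $D(p,p')=|\sigma\oplus\sigma'|+1[v\ne v']$. With $b=1.01$, define
$$\Psi(p)=\min_{p'}\Phi(p')\,b^{D(p,p')}.$$
A similar regularization is used in [18]. We have $\Psi\le\Phi$ and $\Psi(p)\le b^{D(p,p')}\Psi(p')$.

Call $p$ *tight* if $\Psi(p)=\Phi(p)$. Let $p^*$ be a minimizer in the definition of $\Psi(p)$, with $p^*=p$ for tight $p$. By the triangle inequality, $p^*$ is tight. Hence
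$$\Psi(p)=\Psi(p^*)\,b^{D(p,p^*)}.\tag{13}$$

For a pair $p$ and a free neighbor $w$ of $v$, let $\Psi_w$ be the $\Psi$-length of the shorter of the two routes. Define $M^*$ as $M$ was defined, but using this shorter route. Thus, when the second route is chosen, the term $g(\sigma,w)$ in $Mg(p)$ is replaced by
$$g(\sigma+v,w)+g(\sigma+w,v)-g(p).$$
The off-diagonal entries of $M^*$ are nonnegative. Also $M^*\phi=M\phi$, because the two routes have equal $\phi$-length.

*No coupling beats the identity coupling.* We claim that
$$M^*\Psi(p)\le0\quad\text{for every tight }p.\tag{14}$$
Scale so that $\Psi(p)=1$. All pairs whose configuration is within distance six of $\sigma$ have weight in $[0.93,1.08]$. So, among the one-step successors of $\sigma$ and $\sigma+v$, the distance $\operatorname{dist}_\Psi$ is at least $0.93$ times Hamming distance. Moreover, single edges are shortest paths, and $\operatorname{dist}_\Psi(\sigma+v,\sigma+w)=\Psi_w$.

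For common $x$ and free $w\sim v$, define
$$g(\sigma)=g(\sigma^x)=0,\quad g(\sigma+v)=1,\quad g(\sigma^x+v)=\Psi(\sigma^x,v),\quad g(\sigma+w)=1-\Psi_w .$$
Then $g(X)-g(X')\le\operatorname{dist}_\Psi(X,X')$ for every successor $X$ of $\sigma+v$ and every successor $X'$ of $\sigma$. Indeed, equality holds for the outcomes of the identity coupling. For $(X,X')=(\sigma,\sigma+w)$, the inequality follows from $\Psi_w\le1+\Psi(\sigma,w)$. In all other cases with $X\ne X'$, the left side is at most $|X\oplus X'|-0.8$, where $|X\oplus X'|\le3$.

Consequently every coupling satisfies
$$E\operatorname{dist}_\Phi(X,X')\ge Eg(X)-Eg(X')=\Psi(p)+M^*\Psi(p)/N.$$
Some coupling makes the left side at most $\Phi(p)=\Psi(p)$. This proves (14).

*A chain on tight pairs.* Let $\hat\phi$ be $\phi$ truncated to $[1-d^{-1/4},1+d^{-1/4}]$. Put
$$q(p,p')=M^*(p,p')\frac{\hat\phi(p')}{\hat\phi(p)}\quad(p'\ne p),\qquad S=\frac{M^*\hat\phi}{\hat\phi}.$$
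By (4), $q$ defines a tracking chain, and $S=O(1)$.

Consider the chain on tight pairs that makes a $q$-transition to $p'$ and then moves at once to $(p')^*$. Let $\pi$ be a stationary distribution of this chain, and let
$$\rho=\sum_{p,p'}\pi(p)q(p,p')D(p',(p')^*).$$
Put $u=\log(\Psi/\hat\phi)$. By (14) and the inequality $e^x-1\ge x$, every tight $p$ satisfies
$$0\ge\frac{M^*\Psi(p)}{\Psi(p)}\ge S(p)+\sum_{p'}q(p,p')\big(u(p')-u(p)\big).$$
Average this over $\pi$. By stationarity, we may replace $u(p)$ by $u((p')^*)$ in the sum. By (13), $u(p')-u((p')^*)\ge\frac12D(p',(p')^*)\log b$. Hence
$$\pi(S)+\tfrac12\rho\log b\le0.\tag{15}$$

*Estimating $\pi(S)$.* Run the chain in stationarity. Its configuration can be realized as the Glauber dynamics with extra flips of two kinds. Those due to the tracking chain occur at rate $O(1)$; a suppressed Glauber move counts as the move followed by an extra flip. Those due to the moves $p'\to(p')^*$ have expected number at most $\rho$ per unit time.

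The probability of more than $\sqrt K$ extra flips in time $2T$ is therefore at most $d^{-3}+4T\rho/\sqrt K$. By Lemma 12, the configuration is within distance $K$ of $\mathcal G$ except with $\pi$-probability $2d^{-3}+o(1)\rho$.

Within this distance of $\mathcal G$, condition (T1) shows that the truncation of $\phi$ has no effect on $S$. There $S=M\phi/\phi=W+o(1/d)$, by (T3) and (9). It follows that
$$\pi(S)\ge\pi(W)-o(1/d)-o(1)\rho .$$

During a time interval of length $t_0$, the chain coincides with the tracking chain $q$ except with probability $\rho t_0$. By stationarity, Lemma 11 and the bound $|W|\le K^3/d$,
$$\pi(W)\ge\nu(M\phi)-o(1/d)-o(1)\rho .$$
Together with (12), these estimates give
$$\pi(S)+\tfrac12\rho\log b\ge\frac{10^{-10}-o(1)}d+\big(\tfrac12\log b-o(1)\big)\rho>0.$$
This contradicts (15).

If the state space consists of the independent sets, use only the pairs with $\sigma+v$ independent, and only the first route. The argument is otherwise unchanged. ∎

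### 3.7 Proof of Theorem 2

Now $G$ is any graph satisfying the hypotheses, and $c=\lambda\Delta\le e-\varepsilon$. We may assume $\varepsilon<1$. We begin with weights of the form used in [20], namely $\Phi_0(\sigma,v)=1+y_v\in[1,4]$. Put
$$S_v=\lambda\,\#\{w\sim v:\ |(\sigma-v)\cap\Gamma[w]|=1\}.$$
Deletions increase $y_v$ at mean rate $S_v$. Common additions block a free neighbor $w$ at rate at least $y_w-2\eta c$. In $M\Phi_0$, the resulting terms $-\lambda f_wy_w$ cancel those coming from the new disagreements. Hence
$$M\Phi_0\le S_v-1+15\eta.\tag{16}$$

We show that $S_v$ soon falls below $1$, whatever the initial configuration. This is a local uniformity statement in the spirit of [12, 10]. Consider the dynamics on a time interval $[0,T]$, from any subset, with additions at each vertex forbidden during a prescribed set of times.

*A variance bound.* Fix a vertex $u$, a set $U\subseteq\Gamma(u)$, and $j\in\{0,1\}$. Let
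$$X(\sigma)=\Delta^{-1}\#\{w\in U:\ |(\sigma-u)\cap\Gamma[w]|=j\}.$$
We claim that $\operatorname{Var}X(\sigma_t)=O_T(\eta)$ for $t\le T$.

Flipping $z$ changes $X$ by at most $a_z$, where $a_u=0$ and $a_z=|\Gamma[z]\cap\Gamma(u)|/\Delta$ otherwise. Let $H(\sigma)=E[X(\sigma_t)\mid\sigma_s=\sigma]$. Disagreements spread only along paths of addition rings at increasing times. So flipping $x$ changes $H$ by at most $a^*_x=(e^{\lambda TA}a)_x$. We have $\max a^*=O_T(\eta)$ and $\lambda\sum a^*_x=O_T(1)$.

By the quadratic variation formula, it now suffices to show that
$$\sum_{x\in\sigma}|H(\sigma)-H(\sigma-x)|=O_T(1).$$
Call a vertex of $\sigma$ *old* until its first deletion ring, and compare the runs from $\sigma$ and $\sigma-x$. The old vertex $x$ directly affects the term of $X$ for $w$ only if $x$ is one of at most two old vertices in $\Gamma[w]-u$. These effects sum, over $x$, to at most $2$.

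Every other disagreement descends from an addition ring at some $w$ at a time when $x$ is the only old neighbor of $w$. Each ring serves at most one $x$. So these disagreements contribute at most $\lambda T\sum a_w^*$ in total. This proves the claim.

*A bound on the mean.* Let $2t_1\le t\le T$ and $w\sim u$. Except with probability $2e^{-t_1}+2\lambda T$, both $u$ and $w$ are absent throughout $[t_1,T]$.

Condition on $\sigma_{t_1}$. While $w$ is absent, $k_w$ increases at rate $cX$, where $X$ is a statistic as above, centered at $w$ and with $j=0$. By the variance bound, this rate is within $O_T(\sqrt\eta)$ in $L^1$ of a deterministic function of time. Thus, at a further cost $O_T(\sqrt\eta)$, we can couple $k_w$ with a process that has deterministic immigration and unit death rates.

At time $t$, that process is the sum of a Poisson variable and an independent binomial variable with success probability at most $e^{-t_1}$. It is therefore within total variation distance $e^{-t_1}$ of a Poisson variable. A Poisson variable equals $1$ with probability at most $1/e$. So
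$$ES_u(\sigma_t)\le c/e+9e^{-t_1}+O_T(\sqrt\eta).$$
Choose $t_1$ with $9e^{-t_1}\le\varepsilon/10$. Combining this with the variance bound gives
$$E\big(S_u(\sigma_t)-1+\varepsilon/4\big)_+=O_T(\sqrt\eta).\tag{17}$$

*The metric.* Let $v_t$ be a random walk crossing each edge at rate $\lambda$. Given the walk, let $\sigma_t$ be the dynamics with additions forbidden in $\Gamma[v_t]$. Comparing generators gives $e^{tM}g\le e^{3t}Eg(\sigma_t,v_t)$ for $g\ge0$.

Put $\Phi_t=e^{tM}\Phi_0$, and take $15\eta\le\varepsilon/20$. Condition on the walk, and apply (16) and (17). This gives
$$\partial_t\Phi_t\le-\frac\varepsilon{20}\Phi_t+O_T(\sqrt\eta)\qquad(2t_1\le t\le T).$$
Also $e^{-(1+\lambda)t}\le\Phi_t\le4e^{3t}$. Choosing first $T$ large and then $\eta$ small, we obtain $\Phi_T\le1/2$.

The weights $\Phi=\int_0^T\Phi_t\,dt$ are bounded above and below by positive constants depending only on $\varepsilon$. They satisfy $M\Phi=\Phi_T-\Phi_0\le-1/2$. The identity coupling therefore contracts at rate $\Omega_\varepsilon(1/n)$. ∎

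**Remark:**

Odd cycles are necessary in Theorem 1, by a standard monotonicity argument. Suppose $G$ is bipartite with sides $V_1,V_2$. The identity coupling preserves the order that favors presence on $V_1$ and absence on $V_2$. Let $g(\sigma)=|\sigma\cap V_1|-|\sigma\cap V_2|$, and let
$$F=\sum_{t\ge0}(1-\gamma)^{-t}(P^tg-\mu(g)),$$
with $\gamma>0$ small enough for the sum to converge. Then $F$ is strictly increasing, and the weights $|F(\sigma+v)-F(\sigma)|$ contract at rate $\gamma$. For fixed $\Delta$ and $\lambda<\lambda_c$, the spectral gap bound of [7] allows $\gamma=\Omega(1/n)$.

Two questions remain open here. We do not know whether single-site metrics reach $(e-o(1))/\Delta$ on graphs in which two vertices can share a constant fraction of their neighbors. We also do not know whether the identity coupling, analyzed without splitting it into single disagreements, coalesces in $O(n\log n)$ steps on every graph for all $\lambda<\lambda_c$.
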